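# Merging an agent into a mixed distance and bearing-only formation: corrected stability results with one short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Jayawardhana and García de Marina state that a planar, minimally persistent, exponentially stable formation of distance-based and bearing-only agents can absorb a new agent through two links and remain stable. Their two statements on interconnection merging are false as printed, and we give explicit counterexamples. We derive corrected statements from one block-triangular factorization. They hold for every choice of sensors, provided the enlarged formation is infinitesimally rigid. With two co-leaders, stabilizing positive gains exist if and only if an explicit function of four link directions is positive. With one leader, any positive new gains are stabilizing once the old gains are multiplied by a large enough common factor. All stability results are local.

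## I. Introduction

When neighboring agents regulate different quantities, one a distance and the other a bearing, the closed loop is generally not a gradient flow, and rigidity no longer guarantees stability. A natural design method is then to grow the formation one agent at a time, preserving stability at each step.

Gradient control with mixed constraints was studied in [2], and small teams with mismatched sensors in [3]. For directed distance formations, the papers [4], [5] obtain stabilizing gains from a condition on leading principal minors, in the tradition of Fisher and Fuller [6]. Belabbas [7] obtains obstructions to stability by splitting a Jacobian determinant into a geometric factor and a gain factor. Theran, Zelazo, Dewar and Schulze [8] show that persistence is neither necessary nor sufficient for stability of directed distance formations, and they treat acyclic extensions of a stable formation.

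The closest work is that of Chen, Jayawardhana and García de Marina [1]. Its main result consists of three merging propositions. **Two of them are false as stated, so no proof at their printed strength exists.** Under the standing assumptions of [1], we prove the following.

- **Two co-leaders.** The claim in [1] is that large equal gains on the new links are stabilizing. Example 5.1 is unstable for all positive gains. Proposition 4.2 determines exactly when stabilizing gains exist.
- **One leader.** The claim in [1] is that all equal positive gains are stabilizing. Example 5.2 refutes this when the old gains are held fixed. The proof in [1], however, multiplies the old gains by a common factor. Proposition 4.3 proves that version in full, and allows unequal new gains.
- **Unilateral merging.** This claim is correct, and we keep the cascade argument of [1].

The argument in [1] for the first two cases uses an inverse formula, an eigenvalue formula, a Lyapunov function with a Schur complement, and estimates in the link angles. It also needs the old system matrix to have a positive definite symmetric part. We need none of these. We measure the new agent from a point that the old linearized dynamics leave fixed, which makes the Jacobian a product of two block-triangular matrices. Stability is then read from the limits of this product and its inverse.

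Taking a conserved quantity as the slow variable is standard in singular perturbation theory [9]. Separating gains by scale goes back to [6], and the determinant obstruction is of the kind used in [7]. Our contribution is the resulting proof for this problem, the explicit criterion, and the counterexamples.

Section II fixes the model, and Section III constructs the fixed point. Section IV proves the merging results. Section V gives the counterexamples, and Section VI concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

For $x,y\in\mathbb R^2$, let $x\wedge y=\det[x\ \ y]$, and let $x^\perp$ be $x$ rotated by $\pi/2$. A square matrix is *positive stable* if all its eigenvalues have positive real part. A real $2\times2$ matrix is positive stable exactly when its trace and determinant are positive.

We use the continuity of eigenvalues, counted with multiplicity, and Lyapunov's indirect method [10, Thm. 4.7, Cor. 4.3]. The latter says that an equilibrium of a smooth system with Jacobian $-M$ is locally exponentially stable if and only if $M$ is positive stable. It also says that the equilibrium is unstable if $M$ has an eigenvalue with negative real part.

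### B. Control law and linearization

Agent $Ri$ has position $p_i\in\mathbb R^2$ and target $p_i^*$, and the targets are distinct. A link $(i,j)$ is *owned* by $Ri$ and has gain $k_{ij}$. Put $z_{ij}=p_j-p_i$, $d_{ij}=\|p_j^*-p_i^*\|$ and $g_{ij}=(p_j^*-p_i^*)/d_{ij}$. As in the closed-loop equations of [1], the velocity $\dot p_i$ is the sum, over the links owned by $Ri$, of

$$
k_{ij}\frac{\|z_{ij}\|^2-d_{ij}^2}{2d_{ij}^2}\,z_{ij}
\qquad\text{or}\qquad
k_{ij}d_{ij}\Big(\frac{z_{ij}}{\|z_{ij}\|}-g_{ij}\Big),
$$

according as $Ri$ is distance-based or bearing-only.

At the target, the derivatives of these terms with respect to $z_{ij}$ are $k_{ij}g_{ij}g_{ij}^\top$ and $k_{ij}(I-g_{ij}g_{ij}^\top)$. Define the *direction* of the link to be $v_{ij}=g_{ij}$ in the first case and $v_{ij}=g_{ij}^\perp$ in the second. Its sign will never matter. With $x_i=p_i-p_i^*$, the linearization is

$$
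\dot x_i=\sum_{j:\,(i,j)\text{ is a link}}k_{ij}\,v_{ij}v_{ij}^\top(x_j-x_i).\tag{1}
$$

The sensors enter only through the directions, so one argument covers all sensor choices.

We call a formation *stable* if its target relative positions are locally exponentially stable, and *unstable* if they are unstable in the sense of Lyapunov. In the coordinates $z=(x_2-x_1,\dots,x_n-x_1)$, system (1) reads $\dot z=-Az$. The formation is stable exactly when $A$ is positive stable.

### C. Problem formulation

An agent $R(n+1)$ joins a stable, minimally persistent formation of $n\ge2$ agents. It is joined to $R1$ by a link with direction $a$ and gain $k_a$, and to $R2$ by a link with direction $b$ and gain $k_b$. In *interconnection merging* the links are $(1,n+1)$ and $(n+1,2)$. In *unilateral merging* they are $(n+1,1)$ and $(n+1,2)$.

Propositions 4.4–4.6 of [1] assert that the enlarged formation, assumed minimally persistent, is stable in the following cases.

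- **(S1)** Interconnection merging, with $R1,R2$ linked co-leaders, for all sufficiently large $k_a=k_b$.
- **(S2)** Interconnection merging, with $R1$ the leader, for all $k_a=k_b>0$.
- **(S3)** Unilateral merging, for all $k_a,k_b>0$.

We allow all old gains to be multiplied by a factor $\gamma>0$. Up to a rescaling of time, this is the same as keeping the old gains and using the new gains $k_a/\gamma$ and $k_b/\gamma$.

## III. Heterogeneous Sensing

### A. Rigidity and persistence

A formation is *infinitesimally rigid* if only translations satisfy $v_{ij}^\top(x_j-x_i)=0$ on every link. A stable formation is infinitesimally rigid, because such an $x$ gives $Az=0$. Hence the enlarged formation is infinitesimally rigid exactly when

$$
a\wedge b\ne0.\tag{2}
$$

We assume (2) throughout. It is part of the persistence hypothesis of [1].

A formation is *minimally persistent* if it is infinitesimally rigid, has $2n-2$ links, and is constraint consistent. Consistency means that, near the target, all constraints hold whenever no agent can satisfy more of its own constraints by moving alone. It holds if every agent owns at most two links, with independent directions when it owns two. Indeed, by the implicit function theorem each agent can then meet all its constraints by a small move. All our examples satisfy this condition.

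A *leader* owns no link. Two *co-leaders* own one link each. These are the only structural facts our proofs use.

### B. The anchor

**Lemma 3.1.** *Consider a stable formation. If $R1$ is its leader, put $W=I$. If $R1,R2$ are co-leaders whose links have directions $v_1,v_2$, then $v_1\wedge v_2\neq0$, and we put*

$$
Wy=\frac{v_1\wedge y}{v_1\wedge v_2}\,v_2 .
$$

*In both cases the anchor $c=Wx_1+(I-W)x_2$ is constant along (1).*

*Proof.* A leader does not move. Co-leaders move along $v_1$ and $v_2$. If these were parallel, $v_1\wedge(x_2-x_1)$ would be conserved, contradicting stability. Finally, $Wv_1=0$ and $(I-W)v_2=0$. ∎

## IV. Formation Control and Merging

Consider interconnection merging. We use the coordinates $z$ and

$$
w=x_{n+1}-c=(x_{n+1}-x_1)-(I-W)(x_2-x_1),
$$

which are an invertible linear change of the relative positions. The linearized errors of the new links are

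$$
e=\begin{bmatrix}e_a\\ e_b\end{bmatrix}
=\begin{bmatrix}a^\top(x_{n+1}-x_1)\\ b^\top(x_{n+1}-x_2)\end{bmatrix}
=E_1z+E_2w,
\qquad E_2=[a\ \ b]^\top,
$$

for a matrix $E_1$ that does not depend on the gains.

The new links add $k_ae_a\,a$ to $\dot x_1$ and $-k_be_b\,b$ to $\dot x_{n+1}$. By Lemma 3.1, the old links contribute nothing to $\dot w$. Therefore

$$
\dot z=-\gamma Az-F_1Ke,\qquad \dot w=-F_2Ke,
$$

where $K=\operatorname{diag}(k_a,k_b)$, $F_1=[\mathbf 1_{n-1}\otimes a\ \ \ 0]$ and $F_2=[Wa\ \ \ b]$. The Jacobian is thus $-M$, with

$$
M=\begin{bmatrix}I&F_1K\\0&F_2K\end{bmatrix}
\begin{bmatrix}\gamma A&0\\E_1&E_2\end{bmatrix}.\tag{3}
$$

Its lower right block is the $2\times2$ matrix

$$
S=F_2KE_2=k_aWaa^\top+k_bbb^\top .
$$

**Lemma 4.1.** *Fix real $k_a,k_b$.*

1. *If $\det S\le0$, the enlarged formation is not stable for any $\gamma>0$. If $\det S<0$, it is unstable.*
2. *If $S$ is positive stable, the enlarged formation is stable for all sufficiently large $\gamma$.*

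*Proof.* By (3), $\det M=\gamma^{2n-2}\det A\,\det S$, and $\det A>0$. A real matrix with zero determinant has the eigenvalue $0$, and one with negative determinant has a negative eigenvalue. This proves 1.

For 2, both factors in (3) are invertible, and inverting them gives

$$
M^{-1}=\frac1\gamma\begin{bmatrix}I\\-E_2^{-1}E_1\end{bmatrix}A^{-1}
\begin{bmatrix}I&-F_1F_2^{-1}\end{bmatrix}
+\begin{bmatrix}0&0\\0&S^{-1}\end{bmatrix}.\tag{4}
$$

Hence, as $\gamma\to\infty$,

$$
M/\gamma\to\operatorname{diag}(A,0),\qquad M^{-1}\to\operatorname{diag}(0,S^{-1}).
$$

By the first limit, $M$ has $2n-2$ eigenvalues $\gamma(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $A$. By the second, it has two eigenvalues converging to those of $S$. The first group is unbounded and the second is bounded, so together they account for all $2n$ eigenvalues. All have positive real part for large $\gamma$. ∎

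### 1) Interconnection merging with two co-leaders

Put

$$
\Delta=(Wa\wedge b)(a\wedge b)
=\frac{(v_1\wedge a)(v_2\wedge b)(a\wedge b)}{v_1\wedge v_2},
\qquad \tau=a^\top Wa.\tag{5}
$$

**Proposition 4.2.** *Consider interconnection merging, subject to (2), into a stable formation with co-leaders $R1,R2$.*

1. *If $k_ak_b\Delta>0$ and $k_a\tau+k_b>0$, the enlarged formation is stable for all sufficiently large $\gamma$. This includes all $k_a=k_b>0$ when $\Delta>0$ and $\tau>-1$.*
2. *For the given old gains, stabilizing positive gains $k_a,k_b$ exist if and only if $\Delta>0$. If $\Delta<0$, all positive $k_a,k_b,\gamma$ give an unstable formation.*
3. *If $k_a$ may be negative, stabilizing gains exist if and only if $\Delta\ne0$.*

*Proof.* We have $\det S=k_ak_b\Delta$ and $\operatorname{tr}S=k_a\tau+k_b$. Lemma 4.1 gives statement 1 and the negative assertions in 2 and 3. If $\Delta\ne0$, take $k_b=1$ and a small $k_a$ with the sign of $\Delta$. Apply statement 1, and divide all gains by $\gamma$. ∎

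The proof does not require a link between the co-leaders. If the second new link is $(2,n+1)$, as in the first step of the simulation in [1], only $F_1$ and $F_2$ change, with $F_2=[Wa\ \ (I-W)b]$. Lemma 4.1 then holds for the new $S=F_2KE_2$. Since $Wa\wedge Wb=0$, we still have $\det S=k_ak_b\Delta$.

### 2) Interconnection merging with one leader

**Proposition 4.3.** *Consider interconnection merging, subject to (2), into a stable formation with leader $R1$. For any $k_a,k_b>0$, the enlarged formation is stable for all sufficiently large $\gamma$.*

*Proof.* Here $S=k_aaa^\top+k_bbb^\top$, which is positive definite by (2). Apply Lemma 4.1. ∎

### 3) Unilateral merging

**Proposition 4.4** (statement (S3) of [1])**.** *Unilateral merging into a stable formation, subject to (2), gives a stable formation for all $k_a,k_b>0$.*

*Proof.* The equation $\dot z=-Az$ is unchanged. In the coordinates $(z,\,x_{n+1}-x_1)$ the Jacobian is block triangular, with diagonal blocks $-A$ and $-(k_aaa^\top+k_bbb^\top)$. Both are Hurwitz. ∎

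### 4) Large gains on the new links

The same factorization identifies the hypothesis missing from the large-gain claim (S1). It leaves open only the marginal case of eigenvalues on the imaginary axis.

**Proposition 4.5.** *In either interconnection case, let $\gamma=1$ and $k_a=k_b=k$, and suppose $(Wa\wedge b)(a\wedge b)\ne0$. Put*

$$
B=A^{-1}\big(I+F_1F_2^{-1}E_2^{-1}E_1\big).
$$

*If $B$ is positive stable, the enlarged formation is stable for all sufficiently large $k$. If $B$ has an eigenvalue with negative real part, the enlarged formation is unstable for all sufficiently large $k$.*

*Proof.* Let $E=[E_1\ \ E_2]$ and $F=\left[\begin{smallmatrix}F_1\\F_2\end{smallmatrix}\right]$. The columns of $F$ are the coordinates of the displacements $x_1=-a$ and $x_{n+1}=b$, with the other agents fixed. Evaluating $e$ on them gives

$$
EF=\begin{bmatrix}1&a^\top b\\0&1\end{bmatrix}.
$$

Recall that $XY$ and $YX$ have the same nonzero eigenvalues, with multiplicities. Since $M/k\to FE$, two eigenvalues of $M$ are $k(1+o(1))$.

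Also, $M^{-1}$ tends to the first term of (4), whose nonzero eigenvalues are those of $B$. So each nonzero eigenvalue $\mu$ of $B$ yields an eigenvalue of $M$ tending to $1/\mu$. This proves the instability assertion. If $B$ is positive stable, we have found all $2n$ eigenvalues, and stability follows. ∎

## V. Examples

### A. Failure of (S1)

**Example 5.1.** Let $R1$ be distance-based with $p_1^*=(0,0)$, and let $R2$ be bearing-only with $p_2^*=(1,0)$. The links are $(1,2)$ and $(2,1)$. Then $v_1=(1,0)$, $v_2=(0,1)$ and $A=\operatorname{diag}(k_{12},k_{21})$, so this formation is stable for all positive gains.

Merge a distance-based agent with target $(2,1)$. Then $a=(2,1)/\sqrt5$ and $b=(1,1)/\sqrt2$, and the enlarged formation is minimally persistent. By (5),

$$
\Delta=\frac1{\sqrt5}\cdot\frac{-1}{\sqrt2}\cdot\frac1{\sqrt{10}}=-\frac1{10}.
$$

The enlarged formation is therefore unstable for every choice of four positive gains.

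As a direct check, take $k_{12}=k_{21}=1$ and $k_a=k_b=10$. In the coordinates $(x_2-x_1,\,x_3-x_1)$ used in [1], minus the Jacobian is

$$
\begin{bmatrix}1&0&8&4\\0&1&4&2\\-4&-5&13&9\\-5&-5&9&7\end{bmatrix},
$$

whose determinant is $65\cdot37-35\cdot69=-10$.

The failure also occurs for the sensing pattern written out in [1], where $R1$, $R2$ and the new agent are all distance-based. Keep $p_1^*$ and $p_2^*$, and add a bearing-only agent $R3$ with target $(1,-1)$. Use the old links $(1,2),(2,3),(3,1),(3,2)$.

Again $v_1=(1,0)$ and $v_2=(0,1)$. After a translation we may take $x_1=(X,0)$ and $x_2=(0,Y)$ for all time. System (1) is then a cascade $X\to x_3\to Y$, with diagonal blocks

$$
-k_{12},\qquad -(k_{31}v_{31}v_{31}^\top+k_{32}v_{32}v_{32}^\top),\qquad -k_{23},
$$

where $v_{31}=(1,1)/\sqrt2$ and $v_{32}=(1,0)$. So the old formation is stable for all positive gains. A distance-based agent with target $(2,1)$ again gives $\Delta=-1/10$.

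In fact, every stable formation with two co-leaders has a nonempty open set of targets $q=p_{n+1}^*$ with $\Delta<0$. Leave $a$ and $b$ unnormalized in (5), which does not affect the sign. Then $v_1\wedge a$ and $v_2\wedge b$ are nonconstant affine functions of $q$.

- If $R1$ and the new agent have the same sensor, $a\wedge b$ is also nonconstant and affine. The product has degree three, so it takes both signs.
- Otherwise $a\wedge b=\pm(q-p_1^*)^\top(q-p_2^*)$. The product changes sign across the circle with diameter $p_1^*p_2^*$.

The error in [1] starts in its Lemma 4.1, which omits the gains from the numerator of

$$
(k_aaa^\top+k_bbb^\top)^{-1}
=\frac{k_a\,a^\perp(a^{\perp})^\top+k_b\,b^\perp(b^{\perp})^\top}{k_ak_b\,(a\wedge b)^2}.
$$

For $k_a=k_b=k$, this inverse has order $k^{-1}$, whereas [1] uses order $k^{-2}$. With the correct order, the sufficient condition used there fails for large $k$.

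### B. Failure of (S2) with the old gains fixed

**Example 5.2.** Take the targets

$$
p_1^*=(0,0),\quad p_2^*=(3,1),\quad p_3^*=(1,1),\quad p_4^*=(3,-9).
$$

Let $R3$ be bearing-only and the other agents distance-based. The old links $(2,1),(2,3),(3,1)$ have gain $20$, and $(3,2)$ has gain $1$. Thus $R1$ is the leader. The new links $(1,4)$ and $(4,2)$ have gain $k$, with $a=(1,-3)/\sqrt{10}$ and $b=(0,1)$.

The subspace $x_1=\alpha(1,-3)$, $x_4=(0,\beta)$ is invariant under (1) and complementary to the translations. It therefore carries the dynamics of the relative positions. Writing $x_i=(X_i,Y_i)$, we get

$$
\begin{aligned}
\dot X_2&=-38X_2-6Y_2+20X_3, & \dot Y_2&=-6X_2-2Y_2,\\
\dot X_3&=-10X_3+10Y_3+40\alpha, & \dot Y_3&=Y_2+10X_3-11Y_3-40\alpha,\\
\dot\alpha&=-k\big(\alpha+\tfrac3{10}\beta\big), & \dot\beta&=k(Y_2-\beta).
\end{aligned}
$$

Eliminating $X_2,Y_3,\beta$ from the equations for an eigenvalue $s$ leaves

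$$
\begin{aligned}
(s^2+40s+40)\,Y_2&=-120X_3,\\
(s^2+21s+10)\,X_3&=10Y_2+40(s+1)\alpha,\\
(s+k)^2\,\alpha&=-\tfrac3{10}k^2Y_2 .
\end{aligned}
$$

The old formation consists of the first two of these equations with $\alpha=0$. Its characteristic polynomial is

$$
\chi(s)=(s^2+40s+40)(s^2+21s+10)+1200=s^4+61s^3+890s^2+1240s+1600 .
$$

The coefficients are positive and $61\cdot890\cdot1240>1240^2+61^2\cdot1600$. By the Routh–Hurwitz test, the old formation is stable. Both formations are minimally persistent by Section III-A.

The enlarged formation has characteristic polynomial

$$
(s+k)^2\chi(s)-1440k^2(s+1),
$$

in which the coefficient of $s$ is $200k(16-k)$. A real monic polynomial with all its roots in the closed left half-plane has no negative coefficient. Hence the enlarged formation is unstable for every $k>16$, and the factor $\gamma$ cannot be removed from Proposition 4.3.

In this example $z^\top Az=-10$ for $z=(1,-3,2,2)$. So stability does not imply the positive definiteness of $A+A^\top$ used in [1], and Proposition 4.3 applies where that argument does not.

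## VI. Conclusions

For planar stable formations with a rigid two-link extension, both forms of interconnection merging follow from the factorization (3). With one leader, sufficiently small positive gains on the new links, in any fixed ratio, preserve stability. With two co-leaders, positive gains can do so exactly when $\Delta>0$, and a negative gain repairs the case $\Delta<0$. Each conclusion is again a stable formation, so the step can be repeated. The results are local, and we give no explicit value for the threshold on $\gamma$.
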